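# The Bit Complexity of Federated Sampling on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits a fixed number of devices must exchange to draw a sample from $\pi\propto e^{-f}$, where $f$ is a strongly convex average of smooth convex functions on $\mathbb R^d$ held by different devices. For condition number $\kappa$ and $d\gtrsim\sqrt\kappa\log\kappa$, the answer is $\sqrt\kappa\,d$. The upper bound assumes neither bounded gradients nor similar data. The lower bound holds for all randomized protocols, and it extends to federated optimization.

## 1 Introduction

Consider the task of drawing one sample from

$$\pi(dx)\propto e^{-f(x)}\,dx,\qquad f(x)=\frac1M\sum_{m=1}^M f_m(x),\tag{1}$$

up to total variation error $\epsilon$. Each $f_m:\mathbb R^d\to\mathbb R$ is convex, $L$-smooth and known only to device $m$. The average $f$ is $\mu$-strongly convex with minimizer $x_*$, and $\kappa=L/\mu$. This is the basic problem of Bayesian federated learning, where communication is the scarce resource. We ask how many bits it requires.

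Federated Langevin methods save communication through local steps [2, 3] or compression [4], and a recent Hamiltonian method brings the number of rounds below $\sqrt d$ [5]. Their guarantees on total traffic are superlinear in $d$, because the discretization must become finer as the dimension grows. One can also distribute a centralized sampler. The algorithm of [6] makes $C_\alpha d^\alpha$ gradient queries for any $\alpha>0$ when $\kappa\le2$, and each query costs a vector per device. The Gibbs sampler needs $\tilde O(\kappa d)$ one-dimensional updates [7], which amounts to $\tilde O(M\kappa d)$ scalars. This is the best bound linear in $d$ that we can extract from the literature.

Less is known about lower bounds. Those for the bit complexity of optimization [8, 9] contain no power of $\kappa$. Bounds of order $\sqrt\kappa$ are known for the rounds of structurally restricted algorithms [10] and for oracle queries [11], but neither covers arbitrary messages.

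We close this gap. Our starting point is the analysis of local gradient descent by Khaled, Mishchenko and Richtárik [1]. They measure heterogeneity only at the optimum, through

$$\sigma^2=\frac1M\sum_{m=1}^M\|\nabla f_m(x_*)\|^2,$$

and bound the drift of the local states by $\sigma^2$ plus the suboptimality of the averaged iterate. We use this idea to count bits. A device can publish a diffusion path at a cost proportional to the integral of its squared drift, so a bound on local drift becomes a bound on message length.

Acceleration creates a difficulty. Kinetic Langevin dynamics mixes at rate $\sqrt\mu$ when its friction is small, but then its noise is small and its paths are expensive to describe. We therefore write the position as the sum of a weakly damped part $y$ and a strongly damped part $z$. Device $m$ evolves

$$\begin{aligned}
dy^m&=v^m dt,& dv^m&=-(g^m+av^m)\,dt+\sqrt{2aM}\,d\beta^m,\\
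dz^m&=w^m dt,& dw^m&=-(g^m+2b^2z^m+bw^m)\,dt+\sqrt{2bM}\,d\tilde\beta^m,
\end{aligned}\tag{2}$$

where $g^m$ is a local gradient and all the Brownian motions are independent. It publishes only the sums $x^m=y^m+z^m$ and $u^m=v^m+w^m$. A hat denotes an average over devices.

> **Algorithm 1: Local Kinetic Langevin**
>
> **Input:** point $x_0$, frictions $a\le b$, synchronization times $t_p=ph$ for $p\le N$, precision $\delta$, a bit budget.
>
> 1. Using shared randomness, draw independent $x\sim\mathcal N(x_0,I/(2L))$, $z\sim\mathcal N(0,I/(2b^2))$ and $v,w\sim\mathcal N(0,I)$. Every device starts from $(x-z,z,v,w)$.
> 2. For $p=0,\dots,N-1$, repeat the following trial from the state at $t_p$ until one is accepted.
>    - Each device runs (2) on $[t_p,t_{p+1}]$ with $g^m_t=\nabla f_m(\hat x_{t_p})$ and publishes the path $u^m$ as in Lemma 3.
>    - With $e^m_t=\nabla f_m(\hat x_t)-\nabla f_m(\hat x_{t_p})$, it computes
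>    $$\lambda^m=-\int_{t_p}^{t_{p+1}}\Big\langle e^m_t,\frac{d\beta^m_t}{\sqrt{2aM}}+\frac{d\tilde\beta^m_t}{\sqrt{2bM}}\Big\rangle-\frac{a+b}{4abM}\int_{t_p}^{t_{p+1}}\|e^m_t\|^2dt.$$
>    - It publishes $\tilde\lambda^m$, which is $\lambda^m$ rounded down to a multiple of $\delta/M$ if $|\lambda^m|\le1$, and $-\infty$ otherwise.
>    - A shared coin accepts with probability $\min\{1,\exp(\sum_m\tilde\lambda^m-1)\}$.
> 3. Output $\hat x_{t_N}$. If the budget runs out earlier, output $x_0$.

Several tools come from elsewhere. Letting coding noise serve as diffusion noise appears in [12, 13], and we use the code of [14]. Rejection sampling of paths is due to [15]; see [16] for kinetic dynamics and [17] for its use in compressing protocols. Our convergence proof adapts Lu's Wasserstein corrector [18] to matrix friction. The lower bound is in the spirit of hypercontractive rectangle bounds such as [19], and it uses a form of Yang's bound on fermion pairs [20]. The new ingredients are the split (2) with private states, and a determinantal test for linear solvers.

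## 2 Communication Complexity of Sampling

### 2.1 Assumptions and notation

**Assumption 1.** Each $f_m$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. The devices know $L$, $\mu$, a point $x_0$, a number $\Delta\ge f(x_0)-f(x_*)$, and an upper bound on $\sigma$, which we also denote by $\sigma$.

We use the standard blackboard model. Devices write bits that everyone sees, they have shared and private randomness, and local computation is unrestricted. The board and the shared randomness determine who writes next, when to stop, and the output. The cost is the total number of bits written.

We write $D_f(x,x_*)=f(x)-f(x_*)$, and $\lesssim$ hides absolute constants. For $\epsilon\in(0,1)$, let

$$\bar d=d+\Delta+\sigma^2/L,\qquad \ell=\ln(eM\kappa\bar d/\epsilon),\qquad K=2\Delta+d\ln(2\kappa)\lesssim\bar d\ell .$$

Algorithm 1 is run with

$$a=\sqrt{\mu/2},\qquad b=\max\Big\{\sqrt\mu,\sqrt{\tfrac{L\bar d}{Md}}\Big\},\qquad T=\frac{C_1\ell}{a},\qquad N=\lceil C_2\kappa^{2/3}\bar d^{1/3}\ell^2\rceil,$$

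$h=T/N$ and $\delta=\epsilon^2/(200N^2)$. Here $C_1$, and then $C_2$, are sufficiently large absolute constants.

The *ideal process* is (2) with the same initialization and with $g^m_t=\nabla f_m(\hat x_t)$ at all times. Its law and expectation are $\mathbb P_{\rm id}$ and $\mathbb E_{\rm id}$. With $\zeta^m=(bz^m,w^m)$, we measure the local gradients and the private states by

$$G_t=\frac1M\sum_{m=1}^M\|\nabla f_m(\hat x_t)\|^2,\qquad V_t=\frac1M\sum_{m=1}^M\|\zeta^m_t\|^2 .$$

### 2.2 Analysis

The strongly damped component does not spoil the accelerated rate.

**Lemma 1.** For the ideal process, $\mathrm{KL}(\mathrm{law}(\hat x_t)\,\|\,\pi)\le3Ke^{-at/3}$.

Next comes the counterpart of the drift bound in [1].

**Lemma 2.** For all $t\ge0$,
$$\mathbb E_{\rm id}[G_t+b^2V_t]\lesssim\sigma^2+Ld+LKe^{-at/3}+b^2Md.$$

It matters that gradients are bounded through $D_f$. Bounding them through $L\|\hat x_t-x_*\|$ would replace $Ld$ by $\kappa Ld$ and lose the acceleration. The next two lemmas describe a single epoch.

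**Lemma 3.** Given the state at $t_p$, a trial can be implemented with expected cost
$$\lesssim M\ell+\frac hb\big(G_{t_p}+b^2V_{t_p}+b^2Md\big).$$

**Lemma 4.** There is a function $Z_p\in[0,1]$ of the state at $t_p$ such that each trial is accepted with probability $Z_p/e$, and the accepted path has density at most $1/Z_p$ relative to the ideal continuation. Moreover, $\mathbb E_{\rm id}[1-Z_p]\le3\delta$.

Together these give the upper bound.

**Theorem 1.** Under Assumption 1, Algorithm 1 with a suitable budget returns a sample within total variation $\epsilon$ of $\pi$. Its expected number of bits is

$$\lesssim\Big(Md+\sqrt{M\kappa d\bar d}\Big)\ell+M\kappa^{2/3}\bar d^{1/3}\ell^3 .\tag{3}$$

It is customary in sampling to start from a point with $\Delta=O(d)$. In that case, one preliminary exchange moves all dependence on heterogeneity into the logarithm.

**Corollary 1.** If $\Delta\le16d$, then for any $\sigma$, problem (1) can be solved with expected cost
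$$\lesssim(M+\sqrt{M\kappa})\,d\ell+M\kappa^{2/3}d^{1/3}\ell^3 .$$

### 2.3 Local Kinetic Langevin vs arbitrary protocols

No choice of messages can improve the dependence on $\kappa$ and $d$.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds for $M\ge2$, $\kappa\ge100$ and $d\ge C\sqrt\kappa\ln\kappa$. Suppose a protocol solves (1) with $\epsilon=1/4$ on all quadratic instances of Assumption 1 with $\sigma=0$ and $\Delta=16d$. Then its expected cost on some instance is at least $c\sqrt\kappa\,d$.

In this range, $\kappa^{2/3}d^{1/3}\le\sqrt\kappa\,d^{2/3}$. So for fixed $M\ge2$, $\Delta=16d$ and every $\epsilon\le1/4$, the optimal cost is

$$\tilde\Theta(\sqrt\kappa\,d).$$

When $1/\epsilon$ and $\sigma^2/L$ are at most polynomial in $d$, the two bounds differ by a single factor of $\log d$. We do not determine that factor or the optimal dependence on $M$. We also make no claim about local running time.

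### 2.4 Sampling vs optimization

The same hard instances show that the iteration count of accelerated gradient descent, multiplied by $d$, is a lower bound on the bits needed to minimize $f$.

**Corollary 2.** There are absolute constants $c,C>0$ such that the following holds for $M\ge2$, $\kappa\ge C$, $\epsilon\le\kappa^{-4}$ and $d\ge C\sqrt\kappa\ln(1/\epsilon)$. A protocol whose output satisfies $\mathbb E D_f(x,x_*)\le\epsilon D_f(x_0,x_*)$ on all instances writes at least $c\sqrt\kappa\,d\ln(1/\epsilon)$ bits in the worst case.

Thus, for a fixed number of devices and up to logarithms, sampling needs no more communication than optimization.

# Supplementary Material

## 3 Proofs

We begin with three lemmas that do not involve Algorithm 1. The first is used for the upper bound and the other two for the lower bound.

**Lemma 5.** Let $\Gamma\succeq aI$ be symmetric, with $a>0$. Let $\Phi:\mathbb R^n\to\mathbb R$ have a Lipschitz gradient, and let $\Phi(q)-\frac12\|\Gamma q\|^2$ be convex. Consider

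$$dQ=P\,dt,\qquad dP=-(\nabla\Phi(Q)+\Gamma P)\,dt+\sqrt{2\Gamma}\,d\beta,$$

whose invariant law is $\Pi=\nu\otimes\mathcal N(0,I)$ with $\nu\propto e^{-\Phi}$. Then $\mathcal K(t)=\mathrm{KL}(\mathrm{law}(Q_t,P_t)\|\Pi)$ satisfies $\mathcal K(t)\le3e^{-at/3}\mathcal K(0)$.

*Proof.* **Regularity.** We may assume that $\Phi$ is smooth with bounded derivatives of all orders at least two, since mollification preserves the hypotheses and approximates $\Phi$ and $\nabla\Phi$ uniformly. We may also assume that the initial density $\varphi_0$ relative to $\Pi$ is a positive constant plus a nonnegative $C_c^\infty$ function. Such densities approximate any density of finite entropy, both in $L^1$ and in entropy. In each case the claim passes to the limit by lower semicontinuity of KL.

By time reversal, the relative density at time $t$ is
$$\varphi_t(q,p)=\mathbb E[\varphi_0(Q_t,-P_t)\mid Q_0=q,\ P_0=-p].$$
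The stochastic flow has bounded derivatives. So $\varphi_t$ is smooth, bounded above and away from zero, and has bounded spatial derivatives, locally uniformly in $t$.

Let $\rho$ be the Lebesgue density of $Q_t$. Let $j(q)$ and $\Sigma(q)\succ0$ be the mean and covariance of $P_t$ given $Q_t=q$. Both are bounded with bounded spatial derivatives. Taking moments in the Fokker–Planck equation gives

$$\partial_t\rho+\operatorname{div}(\rho j)=0,\qquad \partial_tj+(j\cdot\nabla)j=A:=-\nabla\Phi-\Gamma j-\rho^{-1}\operatorname{div}(\rho\Sigma).$$

The field $A$ is continuous and has linear growth.

Write $\mathcal K=\mathcal K_1+\mathcal K_2$ with $\mathcal K_1=\mathrm{KL}(\rho\|\nu)$. Gaussians maximize entropy for a given covariance, so

$$2\mathcal K_2\ge\mathbb E\|j\|^2+\mathbb E[\operatorname{tr}\Sigma-n-\ln\det\Sigma],\tag{4}$$

and both terms on the right are nonnegative. The Gaussian log-Sobolev inequality gives

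$$\mathcal K'=-\mathbb E\|\Gamma^{1/2}\nabla_p\ln\varphi_t\|^2\le-2a\mathcal K_2 .\tag{5}$$

**The corrector.** Let $S$ be the Brenier map from $\rho$ to $\nu$, and put
$$R(q)=q-S(q),\qquad \omega(t)=\tfrac12W_2^2(\rho,\nu),\qquad c(t)=\mathbb E\langle j,R\rangle.$$
The flow of $j$ carries $\rho_t$ to $\rho_{t+s}$ and equals $q+sj+\frac{s^2}2A+o(s^2)$ in $L^2(\rho_t)$. Coupling this flow with $S$ shows, for $s$ of either sign, that

$$\omega(t+s)\le\omega(t)+sc(t)+\tfrac{s^2}2\,\mathbb E\big[\|j\|^2+\langle A,R\rangle\big]+o(s^2).\tag{6}$$

We bound the three parts of $\mathbb E\langle A,R\rangle$. The equation $\rho=(\nu\circ S)\det\nabla S$ holds almost everywhere, where $\nabla S$ is the Alexandrov derivative [21, Theorem 4.8]. Hence $\mathcal K_1=\mathbb E[\Phi-\Phi\circ S+\ln\det\nabla S]$, and convexity yields

$$-\mathbb E\langle\nabla\Phi,R\rangle\le-\mathcal K_1+\mathbb E\ln\det\nabla S-\tfrac12\mathbb E\|\Gamma R\|^2 .$$

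For the friction term, $-\langle\Gamma j,R\rangle\le\frac12\|j\|^2+\frac12\|\Gamma R\|^2$.

For the last term, the distributional derivative of $S$ dominates $\nabla S$. We integrate by parts against a cutoff, which can be removed because $S\in L^2(\rho)$, and obtain

$$-\int\langle\operatorname{div}(\rho\Sigma),R\rangle\le\mathbb E\operatorname{tr}(\Sigma-\Sigma\nabla S).$$

Now add the three bounds. Using $\ln\det\nabla S-\operatorname{tr}(\Sigma\nabla S)\le-n-\ln\det\Sigma$ and (4), we get

$$\mathbb E\big[\|j\|^2+\langle A,R\rangle\big]\le H:=3\mathcal K_2-\mathcal K_1 .$$

The functions $\omega$ and $H$ are continuous. By (6), the function $\omega(t)-\int_0^t(t-s)H(s)\,ds$ has nonpositive upper symmetric second derivative, so it is concave on $(0,\infty)$. Again by (6), $c(t)-\int_0^tH$ is a supergradient of it at $t$. Therefore $c(t)-c(s)\le\int_s^tH$ for $0<s<t$.

**Conclusion.** Talagrand's inequality gives $W_2^2(\rho,\nu)\le2\mathcal K_1/a^2$. With (4), this implies $|c|\le\mathcal K/a$. So $\mathcal L=\mathcal K+\frac a2c$ lies between $\frac12\mathcal K$ and $\frac32\mathcal K$. By (5),

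$$\mathcal L(t)-\mathcal L(s)\le-\frac a2\int_s^t\mathcal K\le-\frac a3\int_s^t\mathcal L .$$

Thus $\mathcal L(t)\le e^{-a(t-s)/3}\mathcal L(s)$. Let $s\downarrow0$ to finish. ∎

Below, $\Lambda^kU$ is the matrix of $k\times k$ minors of $U$. The map $U\mapsto\Lambda^kU$ is multiplicative, and it is an irreducible representation of the unitary group.

**Lemma 6.** Let $U$ be a Haar unitary $n\times n$ matrix, $q=\lfloor n/250\rfloor$ and $1\le k\le q$. For every measurable set $\mathcal A$,
$$\big\|\mathbb E[1_{\mathcal A}(U)\,\Lambda^kU]\big\|_F\le e^{-k}\,\mathbb P(\mathcal A)^{1-1/(2q)} .$$

*Proof.* Let $F(X)=\sum_{|I|=|J|=k}\tau_{IJ}\det X_{IJ}$ with $\|\tau\|_F=1$. By duality and Hölder's inequality, it suffices to show that $\|F(U)\|_{L^{2q}}\le e^{-k}$.

Let $\iota_i$ denote contraction with the $i$th basis vector in the exterior algebra of $\mathbb C^n$. Recall that $\|\sum_ic_i\iota_i\|\le\|c\|$, and that $\sum_i\iota_i^*\iota_i=jI$ on $\Lambda^j\mathbb C^n$. Put $D(X)=\sum_{i,l}X_{il}\,\iota_i\otimes\iota_l$. Viewing $\tau$ as an element of $\Lambda^k\mathbb C^n\otimes\Lambda^k\mathbb C^n$, we have $F(X)=D(X)^k\tau/k!$.

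For a unit vector $\psi\in\Lambda^j\mathbb C^n\otimes\Lambda^j\mathbb C^n$,

$$\|D(X)\psi\|\le\sum_l\|X_{\cdot l}\|\,\|(I\otimes\iota_l)\psi\|\le\sqrt j\,\|X\|_F .$$

So the nonnegative Hermitian form $X\mapsto\|D(X)\psi\|^2$ has eigenvalues at most $j$. Its trace is $j^2$, so the trace of its $s$th power is at most $j^{s+1}$. If $X$ has independent standard complex Gaussian entries, Wick's formula gives

$$\mathbb E\|D(X)\psi\|^{2q}\le j^q\sum_{\varsigma\in S_q}j^{\#\mathrm{cycles}(\varsigma)}\le\big(j(j+q)\big)^q .$$

Take independent copies $X_1,\dots,X_k$ and set $\tilde F=D(X_1)\cdots D(X_k)\tau/k!$. Applying the last bound once for each $j\le k$ gives $\|\tilde F\|_{L^{2q}}\le(k+q)^{k/2}/\sqrt{k!}$.

The matrix $X=k^{-1/2}\sum_iX_i$ is standard Gaussian. The residuals $X_i-X/\sqrt k$ are independent of $X$, and their joint law is invariant under a common phase. Hence $\mathbb E[\tilde F\mid X]=k^{-k/2}F(X)$, and Jensen's inequality gives

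$$\|F(X)\|_{L^{2q}}\le\big(e(k+q)\big)^{k/2}.$$

Finally, take the polar decomposition $X=UH$, in which $U$ is Haar and independent of $H$. By Schur's lemma, $\mathbb E\Lambda^kH=\alpha I$. Maclaurin's and Jensen's inequalities give

$$\alpha\ge\mathbb E|\det X|^{k/n}\ge\exp\big(\tfrac kn\,\mathbb E\ln|\det X|\big)\ge\big(n/(2e)\big)^{k/2}.$$

The last step holds because $|\det X|^2$ is distributed as a product of Gamma variables of shapes $i=1,\dots,n$, whose expected logarithms are at least $\ln(i/2)$. Since $F(U)=\mathbb E[F(X)\mid U]/\alpha$, we conclude that
$$\|F(U)\|_{L^{2q}}\le(4e^2q/n)^{k/2}\le e^{-k}.\qquad∎$$

We now define the hard instance. Let $\gamma=\sqrt{6/\kappa}\le\frac14$, $r=(1-\gamma)^2$ and $n=\lfloor d/4\rfloor$. Write $x=(\xi,\eta,\chi)\in\mathbb C^n\times\mathbb C^n\times\mathbb R^{d-4n}$. For independent Haar unitaries $U_1,U_2$, set

$$F_1=\|\eta-(1-\gamma)U_1\xi\|^2+\|\chi\|^2,\qquad F_2=\|\xi-(1-\gamma)U_2\eta-e_1\|^2 .$$

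Both functions are convex and $4$-smooth. The map $(\xi,\eta)\mapsto(U_2\eta,U_1\xi)$ is unitary, so $F=F_1+F_2$ is $2\gamma^2$-strongly convex with minimum value $0$. Also $F(0)=1$. With $W=U_2U_1$, the minimizer has $\xi_*=(I-rW)^{-1}e_1$, and $\|\xi_*\|\le1/\gamma$.

**Lemma 7.** Let $q=\lfloor n/250\rfloor$, and let $k$ be an integer with $2\ln(8/\gamma)\le k\le q$. Suppose two parties holding $U_1$ and $U_2$ write at most $B$ bits and output $x$ with
$$\mathbb EF(x)\le\frac{\gamma^2r^{2k}}{16(k+1)^2}.$$
Then $B\ge qk$.

*Proof.* Let $\xi$ be the first block of the output, projected onto the ball of radius $1/\gamma$. Then $\mathbb E\|\xi-\xi_*\|^2\le r^{2k}/(16(k+1)^2)$.

Put $s_j=\operatorname{tr}\Lambda^jW$. The coefficient of $z^k$ in $\operatorname{adj}(I-zW)$ is

$$C_k=\sum_{j=0}^k(-1)^js_jW^{k-j}.$$

We estimate $\mathbb E[\xi^*C_ke_1]$ from both sides.

*From below.* The matrix $W$ is Haar. Orthogonality of characters and the expansion of power sums in hook Schur functions give $\mathbb E|s_j|^2=1$ and $\mathbb E[s_j\operatorname{tr}W^{-j}]=(-1)^{j-1}$ for $1\le j\le n$.

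Expand $\xi_*=\sum_{i\ge0}r^iW^ie_1$. By phase invariance, only $i=k$ contributes to $\mathbb E[\xi_*^*C_ke_1]$. Conjugation invariance then gives

$$\mathbb E[\xi_*^*C_ke_1]=\frac{r^k}n\,\mathbb E\operatorname{tr}(W^{-k}C_k)=r^k\Big(1-\frac kn\Big).$$

Since $\mathbb E\|C_ke_1\|^2\le(k+1)^2$, replacing $\xi_*$ by $\xi$ changes this by at most $r^k/4$. Therefore $|\mathbb E[\xi^*C_ke_1]|\ge r^k/4$.

*From above.* Fix all the randomness of the protocol. The inputs split into at most $2^B$ rectangles $\mathcal R=\mathcal A_1\times\mathcal A_2$, and $\xi$ is constant on each. For a unit vector $u$ and $P=I-uu^*$, the cofactor formula gives $u^*\operatorname{adj}(I-zW)u=\det(I-zPWP)$. Thus

$$u^*C_ku=(-1)^k\operatorname{tr}\big(\Lambda^kP\,\Lambda^kU_2\,\Lambda^kU_1\big).$$

The matrix $\Lambda^kP$ is an orthogonal projection. By independence, Cauchy–Schwarz and Lemma 6, the numerical radius of $\mathbb E[1_{\mathcal R}C_k]$ is at most $e^{-2k}\mathbb P(\mathcal R)^{1-1/(2q)}$. Its operator norm is at most twice this. Summing over rectangles with Hölder's inequality, and averaging over the randomness, gives

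$$|\mathbb E[\xi^*C_ke_1]|\le\frac2\gamma\,e^{-2k}\,2^{B/(2q)} .$$

Comparing the two bounds and using $r\ge9/16$, we get
$$\frac{B\ln2}{2q}\ge2k-k\ln\frac1r-\ln\frac8\gamma\ge0.9k.\qquad∎$$

**Proof of Lemma 1.** In the ideal process, $Q=(\hat y,\hat z)$ and $P=(\hat v,\hat w)$ solve the equation of Lemma 5 with
$$\Phi(y,z)=f(y+z)+b^2\|z\|^2,\qquad\Gamma=\operatorname{diag}(aI,bI).$$
The convexity hypothesis holds because $b^2\ge\mu$ implies

$$\mu\|y+z\|^2+2b^2\|z\|^2\ge\tfrac\mu2\|y\|^2+b^2\|z\|^2 .$$

Under $\Pi$, the variables $y+z,z,v,w$ are independent. The first has law $\pi$, and the others have the laws used in step 1 of the algorithm.

Smoothness gives $f(x)\le f(x_*)+2\Delta+L\|x-x_0\|^2$, and strong convexity bounds the normalizing constant of $\pi$ by a Gaussian integral. Hence

$$\frac{d\,\mathrm{law}(Q_0,P_0)}{d\Pi}\le(2\kappa)^{d/2}e^{2\Delta}\le e^K .\tag{7}$$

Now apply Lemma 5 and the data processing inequality. ∎

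**Proof of Lemma 2.** As in [1], we compare each local gradient with its value at $x_*$. Convexity and smoothness give

$$\frac1M\sum_m\|\nabla f_m(x)-\nabla f_m(x_*)\|^2\le2LD_f(x,x_*),\tag{8}$$

so $G_t\le2\sigma^2+4LD_f(\hat x_t,x_*)$.

By convexity, $D_f(x_*+2u,x_*)\ge2D_f(x_*+u,x_*)$. A change of variables then gives $\mathbb E_\pi e^{D_f/2}\le2^d$. By the Donsker–Varadhan inequality and Lemma 1,

$$\mathbb E_{\rm id}G_t\le2\sigma^2+8Ld+24LKe^{-at/3}.\tag{9}$$

Next, (2) implies

$$d\zeta^m=bJ\zeta^m dt-(0,g^m)\,dt+(0,\sqrt{2bM}\,d\tilde\beta^m),\qquad J=\begin{pmatrix}0&I\\-2I&-I\end{pmatrix}.$$

The eigenvalues of $J$ are $(-1\pm i\sqrt7)/2$, so $\|e^{sJ}\|\lesssim e^{-s/2}$. Variation of constants, Cauchy–Schwarz and the Itô isometry give, for any adapted $g^m$ and $s\le t$,

$$\mathbb E[\|\zeta^m_t\|^2\mid\mathcal F_s]\lesssim\|\zeta^m_s\|^2+Md+\frac1b\int_s^te^{-b(t-s')/2}\,\mathbb E[\|g^m_{s'}\|^2\mid\mathcal F_s]\,ds' .\tag{10}$$

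Take $s=0$, average over $m$ and insert (9). The claim follows because $\mathbb EV_0=3d/2$ and $b/2-a/3\ge b/6$. ∎

**Proof of Lemma 3.** We use the Poisson functional representation [14, proof of Theorem 1]. Let $\mathsf Q$ be a public law on a Polish space, and let $Y_1,Y_2,\dots$ be shared independent samples from it. A party that knows $\mathsf P\ll\mathsf Q$ can choose a random index $I$ such that $Y_I\sim\mathsf P$ and $\mathbb E\ln I\le\mathrm{KL}(\mathsf P\|\mathsf Q)+2$. An Elias code writes $I$ in at most $2\log_2I+1$ bits.

By (2),

$$du^m=-(au^m+\theta^m)\,dt+\sqrt{2(a+b)M}\,d\bar\beta^m,\qquad\theta^m=2g^m+2b^2z^m+(b-a)w^m,$$

where $\bar\beta^m$ is a standard Brownian motion. Let $\mathsf P$ be the law of the path $u^m$ in the trial. Let $\mathsf Q$ be the law of the same equation with $\theta^m=0$, started from $u^m_{t_p}$. This starting point is public, so $\mathsf Q$ is public.

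Using fresh randomness, the device publishes a path with law $\mathsf P$. It then privately draws $(\beta^m,\tilde\beta^m)$ from their conditional law given that path. This reproduces the trial exactly, and everyone recovers $x^m$ by integrating $u^m$.

We have $\|\theta^m\|^2\lesssim\|g^m\|^2+b^2\|\zeta^m\|^2$, and $g^m$ is constant during the trial. By Girsanov's theorem and (10),

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{1}{4(a+b)M}\int_{t_p}^{t_{p+1}}\mathbb E[\|\theta^m_t\|^2\mid\mathcal F_{t_p}]\,dt\lesssim\frac h{bM}\big(\|g^m\|^2+b^2\|\zeta^m_{t_p}\|^2+b^2Md\big).$$

Sum over $m$. Each $\tilde\lambda^m$ takes a further $O(\ln(M/\delta))\lesssim\ell$ bits. ∎

**Proof of Lemma 4.** The trial and the ideal process both have globally Lipschitz drifts. By Girsanov's theorem, the ideal continuation has density $\varrho=\exp(\sum_m\lambda^m)$ relative to the trial. Put
$$\tilde\varrho=\min\Big\{e,\exp\Big(\sum_m\tilde\lambda^m\Big)\Big\}\le\varrho,$$
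and let $Z_p$ be the expectation of $\tilde\varrho$ in the trial. The acceptance probability is $Z_p/e$. The accepted path has density $\tilde\varrho/(\varrho Z_p)\le1/Z_p$ relative to the ideal continuation.

Let $\mathcal E$ be the event that $\sum_m\lambda^m\le1$ and $|\lambda^m|\le1$ for all $m$. On $\mathcal E$ we have $\tilde\varrho\ge e^{-\delta}\varrho$. Hence $\mathbb E_{\rm id}[1-Z_p]\le\delta+\mathbb P_{\rm id}(\mathcal E^c)$.

Under the ideal law, $\lambda^m=\mathcal M^m+\frac12\langle\mathcal M^m\rangle$, where the $\mathcal M^m$ are orthogonal continuous martingales evaluated at $t_{p+1}$. They satisfy

$$\sum_m\langle\mathcal M^m\rangle\le\frac{L^2}a\int_{t_p}^{t_{p+1}}\|\hat x_t-\hat x_{t_p}\|^2dt\le\frac{L^2h^2}a\int_{t_p}^{t_{p+1}}\|\hat u_t\|^2dt .$$

Under $\Pi$ we have $\hat u\sim\mathcal N(0,2I)$. So (7), stationarity and Jensen's inequality give
$$\mathbb E_{\rm id}\exp\Big(\frac1{8h}\int_{t_p}^{t_{p+1}}\|\hat u_t\|^2dt\Big)\le e^{K+d}.$$
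Thus, with probability at least $1-\delta$,

$$\sum_m\langle\mathcal M^m\rangle\le\vartheta:=\frac{8L^2h^3}a\big(K+d+\ln(1/\delta)\big)\le\frac{32C_1^3\,(K+d+\ln(1/\delta))}{C_2^3\,\bar d\ell^3}.$$

Since $\ln(4M/\delta)\lesssim\ell+\ln C_2$, a large $C_2$ ensures $\vartheta\le1/(8\ln(4M/\delta))$.

If this bound on the quadratic variation holds and $\mathcal E$ fails, then some $\mathcal M^m$, or their sum, exceeds $1/2$ in absolute value. By the exponential martingale inequality, this has probability at most $2(M+1)e^{-1/(8\vartheta)}\le\delta$. So $\mathbb P_{\rm id}(\mathcal E^c)\le2\delta$. ∎

**Proof of Theorem 1.** First run the algorithm without a budget. Call the state at $t_p$ *regular* if $Z_p\ge1-\epsilon/(8N)$. On the event that all earlier states were regular, Lemma 4 bounds the density of the state sequence relative to the ideal one by
$$\big(1-\epsilon/(8N)\big)^{-N}\le1+\epsilon/4.$$
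By Markov's inequality, the probability of ever reaching an irregular state is at most $2N\cdot3\delta\cdot8N/\epsilon\le\epsilon/4$.

From a regular state, the expected number of trials is at most $2e$. We combine Wald's identity, the density bound, and Lemmas 2 and 3. The expected number of bits written before any irregular state is reached is

$$\lesssim MN\ell+\frac hb\sum_{p<N}\big(L\bar d+LKe^{-at_p/3}+b^2Md\big)\lesssim MN\ell+T\Big(\frac{L\bar d}b+bMd\Big).$$

Here we used $ah\le1$ and $K\lesssim\bar d\ell$. Substituting $b$, $T$ and $N$ bounds this expectation by a number $\bar B$ equal to an absolute constant times the right side of (3).

Now set the budget to $4\bar B/\epsilon$. The expected cost is at most $\bar B+(4\bar B/\epsilon)(\epsilon/4)=2\bar B$. The probability of reaching an irregular state or exhausting the budget is at most $\epsilon/2$.

For large $C_1$, Lemma 1 and Pinsker's inequality place the ideal law of $\hat x_T$ within total variation $\epsilon/4$ of $\pi$. Therefore, for every measurable set $E$,

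$$\mathbb P(\text{output}\in E)\le(1+\epsilon/4)\,\mathbb P_{\rm id}(\hat x_T\in E)+\epsilon/2\le\pi(E)+\epsilon .\qquad∎$$

**Proof of Corollary 1.** Each device publishes $c_m$, the coordinatewise rounding of $\nabla f_m(x_0)$ to $\sqrt L\,\mathbb Z^d$. By (8), $\frac1M\sum_m\|\nabla f_m(x_0)\|^2\le4L\bar d$. By concavity of the logarithm, Elias coding of these vectors takes $\lesssim Md\ell$ bits.

Replace $f_m$ by $f_m-\langle c_m-\hat c,\cdot\rangle$, which leaves $f$ unchanged. By (8), the new heterogeneity is at most
$$\frac1M\sum_m\|\nabla f_m(x_*)-c_m\|^2\le4L\Delta+Ld.$$
So the new $\bar d$ is $O(d)$, and Theorem 1 gives the claim. ∎

**Proof of Theorem 2.** After translating and rescaling, we may take $x_0=0$ and $L=4$, so that $\mu=2\gamma^2/3$. Suppose the sampler has expected cost at most $B_0$ on every instance. We use it to minimize $F$.

The two parties maintain a public point $\bar x$ and a number $E\ge F(\bar x)$, starting from $\bar x=0$ and $E=1$. Let $\theta=\lfloor M/2\rfloor/M\ge1/3$, and choose $s>0$ with $\theta E/s^2=16d$. Party $i$ simulates $\lfloor M/2\rfloor$ devices, each holding $x\mapsto s^{-2}F_i(\bar x+sx)$. Any remaining device holds the zero function. This instance satisfies Assumption 1 with $\sigma=0$ and $\Delta=16d$.

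The parties run the sampler, abandoning it after $8B_0$ bits. If it returns $x$, each reports in one bit whether $F_i(\bar x+sx)\le E/4$. If both say yes, they replace $(\bar x,E)$ by $(\bar x+sx,E/2)$. This preserves $F(\bar x)\le E$.

The target is Gaussian and $\min f=0$, so $\mathbb E_\pi f=d/2$ and $\pi(f\le4d)\ge7/8$. Also, $f(x)\le4d$ implies $F(\bar x+sx)\le E/4$. Hence each call halves $E$ with conditional probability at least $\frac78-\frac14-\frac18=\frac12$. After $j$ calls, $\mathbb EF(\bar x)\le(3/4)^j$, and at most $j(8B_0+2)$ bits have been written.

Take $k=\lceil\gamma^{-1}\ln(8/\gamma)\rceil$. It is admissible in Lemma 7 when $d\ge C\sqrt\kappa\ln\kappa$. The accuracy required there is at least $\gamma^{O(1)}$, so $j\lesssim\ln(1/\gamma)$ calls achieve it. Lemma 7 now gives

$$8B_0+2\ge\frac{qk}j\gtrsim\frac d\gamma\gtrsim\sqrt\kappa\,d .$$

For large $C$, the additive constant can be absorbed. ∎

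**Proof of Corollary 2.** Distribute $F_1$ and $F_2$ as in the previous proof, with $\bar x=0$ and $s=1$. The output then satisfies $\mathbb EF(x)\le\epsilon$.

Take $k=\lfloor\ln(1/\epsilon)/(32\gamma)\rfloor$, which is admissible in Lemma 7 for large $C$. We have $r^{2k}\ge e^{-8\gamma k}\ge\epsilon^{1/4}$. For large $C$ we also have
$$16(k+1)^2/\gamma^2\le\kappa^2\ln^2(1/\epsilon)\le\epsilon^{-3/4}.$$
So Lemma 7 applies, and the protocol writes at least $qk\gtrsim\sqrt\kappa\,d\ln(1/\epsilon)$ bits. ∎
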